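# Three Views to a Spider: Conjunctive Query Determinacy Is Decidable for Two Self-Join-Free Views and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit three fixed conjunctive views, none containing a self-join, for which it is undecidable whether they determine a given conjunctive query. For two self-join-free views we show that determinacy coincides with conjunctive rewritability and is NP-complete. Both results hold in the finite and in the unrestricted case, and in both the query may contain self-joins.

## I. Introduction

Suppose the owner of a database publishes a few views of it, chosen once and for all. Users then arrive with queries, and each wants to know whether the published views contain enough information to answer theirs. This is the Conjunctive Query Determinacy Problem:

> Given a finite set $\mathcal V$ of conjunctive queries (the views) and a conjunctive query $Q$, decide whether $\mathcal V$ *determines* $Q$: whether any two structures that agree on all the views also agree on $Q$.

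If only finite structures are considered, we say that $\mathcal V$ *finitely determines* $Q$.

Gogacz and Marcinkowski proved that determinacy is undecidable [GM15], and later that finite determinacy is too [GM16]. They trace the problem back to Larson and Yang [LY85, YL87], who solved it, in a slightly different formalism, for **one view without self-joins**. Such a view uses each relation symbol at most once. We ask how close to this oldest decidable case undecidability can be pushed, and we find the exact answer.

**Theorem 1.** *There are three self-join-free conjunctive views $V_0,V_1,V_2$ such that no algorithm separates the Boolean conjunctive queries they determine from those they do not finitely determine. In particular, both versions of determinacy are undecidable for these fixed views. Each view has at most 20 atoms, of arity at most 4, and no constants.*

**Theorem 2.** *Let $\mathcal V$ consist of two self-join-free conjunctive views or, more generally, of finitely many such views with each relation symbol occurring in at most two of them. For every conjunctive query $Q$ the following are equivalent:*

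1. *$\mathcal V$ determines $Q$;*
2. *$\mathcal V$ finitely determines $Q$;*
3. *$Q$ is equivalent to a conjunctive query over the views.*

*Deciding this, given $\mathcal V$ and $Q$, is NP-complete, and is NP-hard already for two views.*

The queries in Theorem 1 have self-joins. With fixed views this is unavoidable, since their signature admits only finitely many self-join-free queries up to renaming.

The other known decidable cases restrict the shape of the views. They include views with one free variable [NSV10], path views [A11, P11], and project-select views with a self-join-free query [ZPSS24]. The views in Theorem 2 may be cyclic and may have any number of free and bound variables. Existence of a conjunctive rewriting has long been known to be NP-complete [LMSS95], but in general determinacy does not imply that one exists [NSV10].

On the negative side, the reductions of [GM15, GM16] write the simulated system into the views. Those views have self-joins, and both they and the signature grow with the instance. We know of no earlier undecidability result for a fixed set of conjunctive views, or for a bounded number of self-join-free ones. Theorem 1 implies the undecidability theorems of both papers, and its proof uses neither.

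### A. What is borrowed

From [GM15] we take the two-color formulation, and the idea of storing information in a leg whose thigh and calf have different colors. Our zigzag uses the mechanism behind the known examples of determinacy without conjunctive rewriting [NSV10, A11]. Recursive inseparability was applied to determinacy of unions of path queries in [GMO19]. The pieces of Section VI are essentially the MiniCon descriptions of [PH01], and the structure built there twists parities in the spirit of [CFI92].

> **Outline.** Sections III–V prove Theorem 1. Section VI, which is independent of them, proves Theorem 2.

## II. Preliminaries

### A. Basic notions

A conjunctive query (CQ) is a conjunction of relational atoms in which some variables are existentially quantified. These variables are *bound* and the others are *free*. Every variable occurs in an atom. Constants are allowed in Theorem 2.

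A *match* of a CQ in a structure is an assignment of all its variables that makes all its atoms true. The canonical structure $A[Q]$ has the variables of $Q$ and the constants as elements, and the atoms of $Q$ as facts. The *product* $V\times V'$ is the conjunction of $V$ and $V'$ with their variables renamed apart.

### B. Two colors

As in [GM15], we regard a pair of structures as one structure whose atoms are green or red. An atom may have both colors. A CQ *holds in color $\chi$* if it holds in the structure formed by the atoms of that color. The opposite color is written $\bar\chi$.

A CQ is *balanced* in a green-red structure if its green and red answers coincide. So $\mathcal V$ (finitely) determines $Q$ if and only if $Q$ is balanced in every (finite) structure in which all the views are balanced.

To *flip* a $\chi$-match of a balanced CQ is to pass to a $\bar\chi$-match with the same values of the free variables.

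**Lemma 3.** *A product of balanced CQs is balanced. If a product is balanced and each factor has a green match, then each factor is balanced.*

*Proof.* The answer to a product is the Cartesian product of the answers. Equal nonempty products have equal factors. ∎

### C. Trellis automata

We use a variant of the trellis automata of [CGS84]. An *automaton* $\mathcal A$ consists of disjoint nonempty finite sets $\Sigma$ and $\Gamma$, a function $\delta:\Sigma^2\cup\Gamma^2\to\Gamma$, and a set $F\subseteq\Gamma$. Its *labels* form the set $\Lambda=\{\varepsilon\}\cup\Sigma\cup\Gamma$, where $\varepsilon$ is the empty word.

For a nonempty word $v\in\Sigma^*$, let $\ell v$ be $v$ without its last letter and let $rv$ be $v$ without its first letter. The label of a word is defined by
$$\lambda(v)=v\ \text{ if }|v|\le1,\qquad \lambda(v)=\delta(\lambda(\ell v),\lambda(rv))\ \text{ otherwise.}$$

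We call $\mathcal A$:

- *positive* if, among the words of lengths $4,7,10,\dots$, some word has its label in $F$ and some word has its label outside $F$;
- *negative* if no word has its label in $F$ and the language $\lambda^{-1}(c)$ is regular for every label $c$.

**Lemma 4.** *No algorithm separates the positive automata from the negative ones.*

*Proof.* It is classical that no algorithm separates the deterministic Turing machines that accept the blank tape from those that reject it.

View such a machine as a cellular automaton, with a set $\Delta$ of cell contents, a blank $\square$, and a rule $f:\Delta^3\to\Delta$ with $f(\square,\square,\square)=\square$. We may arrange that after accepting it stays in its accepting state forever, and that after rejecting it erases the tape and then the head.

Put $\Sigma=\{0,1,2\}$ and $\Gamma=\Delta\cup\Delta^2\cup\{\bot\}$. Let $\hat0=\hat2=\square$, and let $\hat1$ be the initial content of the cell with the head. Let $F\subseteq\Delta$ consist of the contents that include the accepting state. For $p,q,q'\in\Delta$ define
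$$\delta(a,b)=\langle\hat a,\hat b\rangle\ \text{ for }ab\in\{00,01,12,22\},$$
$$\delta(p,q)=\langle p,q\rangle,\qquad \delta(\langle p,q\rangle,\langle q,q'\rangle)=f(p,q,q').$$
All other values of $\delta$ are $\bot$.

A word that is not a factor of $\cdots0001222\cdots$ has label $\bot$. By induction, a factor of length $2t+1\ge3$ is labeled by the content, at time $t$, of the cell at its middle position. Factors of positive even length are labeled by pairs.

If the machine accepts, take a large $t$ divisible by 3. Some word of length $2t+1$ has its label in $F$, while $0000$ does not. So the automaton is positive.

If the machine rejects, no label in $F$ occurs. Every sufficiently long factor has label $\square$ or $\langle\square,\square\rangle$, according to the parity of its length. Hence every $\lambda^{-1}(c)$ is regular, and the automaton is negative. ∎

## III. Three views and a query

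### A. Legs

Subscripts $i$ are always taken modulo 3. The following formulas are called *legs*:
$$\begin{aligned}
\mathbf L_i(x,z,a)&=\exists k\;\; L_i(x,z,a,k)\wedge L'_i(a,k),\\
\mathbf R_i(x,z,a)&=\exists k\;\; R_i(x,z,a,k)\wedge R'_i(a,k),\\
\mathbf M(x,z)&=\exists k\;\; M(x,z,k)\wedge M'(k),\\
\mathbf K_i(z)&=\exists k\;\; K_i(z,k)\wedge K'_i(k).
\end{aligned}$$
The first atom of a leg is its *thigh*, the second is its *calf*, and $k$ is its *knee*. A leg is *$\chi$-lame* if, for some knee, its thigh has color $\chi$ and its calf has color $\bar\chi$.

Read $\mathbf L_i(x,z,a)$ as "$x$ is the left parent of $z$ and has label $a$". The leg $\mathbf R_i$ says the same of the right parent.

### B. The views

Each underscore below stands for a new **free** variable. All variables not explicitly quantified are free. First define
$$\begin{aligned}
W_i=\;&\exists z\,\big[\,L_i(x,z,a,\_)\wedge R_i(y,z,b,\_)\wedge L_{i+1}(z,u,c,\_)\wedge R_{i+1}(z,u,c,\_)\wedge K_i(z,\_)\wedge X_i\,\big]\\
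&\wedge\ T_i(a,b,c,e)\ \wedge\ \mathbf R_{i-1}(w,x,d)\ \wedge\ \mathbf L_{i-1}(w,y,d)\ \wedge\ \mathbf K_{i+1}(u),
\end{aligned}$$
where
$$X_0=M(z,u,\_),\qquad X_1=M(x,z,\_)\wedge E(\_,z,e,\_),$$
and $X_2$ is the empty conjunction. The bracketed part is the *star* of $W_i$.

Informally, a flip of $W_i$ gives $x$ and $y$ a child, provided that the right parent of $x$ is the left parent of $y$. Three successive generations take part in this, which is how three views get by without a self-join.

Next define
$$\begin{aligned}
Z_A&=\exists s\,[A(s)\wedge B(s,t)\wedge D(s,p)],\\
Z_B&=B(s,t)\wedge\exists p\,[D(s,p)\wedge E(t,z,e,p)]\wedge\mathbf M(x,z),\\
Z_C&=\exists t\,[C(t)\wedge B(s,t)\wedge E(t,z,e,p)],\\
U&=S(a)\wedge L'_1(a,\_)\wedge R'_1(a,\_)\wedge Y(e).
\end{aligned}$$
These seven queries are the *components*. The views of Theorem 1 are
$$V_0=W_0\times Z_C\times U,\qquad V_1=W_1\times Z_A,\qquad V_2=W_2\times Z_B.$$
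They have 20, 17 and 17 atoms, and none of them repeats a relation symbol.

### C. The query

Fix an automaton $\mathcal A$. The *flag* of a label is $\mathsf{yes}$ if the label is in $F$, and $\mathsf{no}$ otherwise. A *row* is a tuple of one of two forms:

- $(\varepsilon,\varepsilon,\alpha,\mathsf{no})$, with $\alpha\in\Sigma$;
- $(a,b,c,e)$, with $c=\delta(a,b)$ and $e$ the flag of $c$.

The Boolean query $Q_{\mathcal A}$ uses labels and flags as variables, together with a variable $o$ and variables $s_e,t_e,p_e$ for each flag $e$. It is the existential closure of the conjunction of:

- the legs $\mathbf L_i(o,o,a)$, $\mathbf R_i(o,o,a)$, $\mathbf K_i(o)$ and $\mathbf M(o,o)$, for all $i$ and all $a\in\Lambda$, each with its own knee;
- the atoms $S(\varepsilon)$, $Y(\mathsf{yes})$, and $T_i(\tau)$ for all $i$ and all rows $\tau$;
- for each flag $e$, the *$e$-zigzag*
$$A(s_e)\wedge B(s_e,t_e)\wedge C(t_e)\wedge D(s_e,p_e)\wedge E(t_e,o,e,p_e).$$

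By Lemma 4, Theorem 1 follows from:

**Lemma 5.** *(i) If $\mathcal A$ is positive, then $V_0,V_1,V_2$ determine $Q_{\mathcal A}$.*

*(ii) If $\mathcal A$ is negative, then they do not finitely determine $Q_{\mathcal A}$.*

> **Outline.** Everything in $Q_{\mathcal A}$ except the zigzags changes color at once. A zigzag changes color by flips of $Z_A$, $Z_B$ and $Z_C$, in this order. The middle flip needs an element that represents a word with the right flag. Section IV breeds such elements. Section V shows that, for a negative automaton, no impostor can replace them.

## IV. How to breed spiders

Let $\mathbb D$ be any structure in which $V_0,V_1,V_2$ are balanced and $Q_{\mathcal A}$ has a green match. We refer to the values of this match by the names of the variables. It does not matter if some of them coincide.

**Lemma 6.** *All seven components are balanced in $\mathbb D$. Moreover:*

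*(a) The legs of $Q_{\mathcal A}$, and its atoms with symbols $S,Y,T_i$, hold in both colors.*

*(b) For each flag $e$ there is an atom $E(\cdot,o,e,\cdot)$ of each color.*

*(c) A calf $L'_1(\varepsilon,k)$ or $R'_1(\varepsilon,k)$ that has one color has both.*

*Proof.* For every row $(a,b,c,e)$ and every label $d$, the query $W_i$ has a green match with $w=x=y=z=u=o$. The queries $Z_A,Z_B,Z_C$ have green matches on either zigzag, and $U$ has a green match too. So Lemma 3 applies. Flipping these matches gives (a) and (b).

By (a), a calf as in (c) extends to a match of $U$ in its own color. Since $U$ has no bound variables, flipping this match gives (c). ∎

**Definition 7.** Let $v$ be a nonempty word and $i=|v|\bmod3$. An element $z$ is a *$\chi$-spider for $v$ with parents $x,y$* if:

- **(S1)** $\mathbf L_i(x,z,\lambda(\ell v))$ and $\mathbf R_i(y,z,\lambda(rv))$ hold in color $\chi$;
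- **(S2)** $\mathbf L_{i+1}(z,o,\lambda(v))$ and $\mathbf R_{i+1}(z,o,\lambda(v))$ are $\chi$-lame, and so is $\mathbf M(z,o)$ if $i=0$;
- **(S3)** if $i=1$, $|v|\ge4$ and $\chi$ is red, then $\mathbf M(x,z)$ and $E(t_e,z,e,p_e)$ hold in red, where $e$ is the flag of $\lambda(v)$.

**Lemma 8.** *For every $n\ge1$ and every color $\chi$ there are elements $z_v$, indexed by the words of lengths $n-1$ and $n$, such that each $z_v$ with $|v|=n$ is a $\chi$-spider for $v$ with parents $z_{\ell v},z_{rv}$.*

*Proof.* We use induction on $n$. If $n=1$, put $z_\varepsilon=o$. Otherwise take the elements given by the hypothesis for $n-1$ and $\bar\chi$.

Let $|v|=n$ and $i=n\bmod3$. We build a $\bar\chi$-match of $W_i$ with
$$z=u=o,\quad x=z_{\ell v},\quad y=z_{rv},\quad (a,b,c)=(\lambda(\ell v),\lambda(rv),\lambda(v)),$$
and with $e$ the flag of $c$.

Consider first the conjuncts outside the star. By Lemma 6(a), $T_i(a,b,c,e)$ and $\mathbf K_{i+1}(o)$ hold in color $\bar\chi$. For the other two legs, if $n=1$ take $w=o$ and $d=\varepsilon$, and use Lemma 6(a) again. If $n>1$, let $m=r\ell v=\ell rv$, take $w=z_m$ and $d=\lambda(m)$, and use (S1) for $x$ and $y$.

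Now choose the atoms of the star.

- If $n>1$, the thighs leading from the parents are $L_i(x,o,a,\cdot)$, $R_i(y,o,b,\cdot)$ and, for $i=1$, $M(x,o,\cdot)$. Take them from the $\bar\chi$-lame legs given by (S2) for $x$ and $y$. Their calves have color $\chi$.
- Take all remaining thighs from the legs of $Q_{\mathcal A}$ in color $\bar\chi$. Their calves have color $\bar\chi$.
- If $i=1$, take the $E$-atom from Lemma 6(b). When $\bar\chi$ is green, take $E(t_e,o,e,p_e)$.

Flip this match and let $z_v$ be the new value of $z$. The knees in the star are free variables. So the new thighs, which have color $\chi$, meet the old calves. This gives (S2), and for $n>1$ also (S1) and (S3). For $n=1$, condition (S1) follows from Lemma 6(c), and (S3) is vacuous. ∎

*Proof of Lemma 5(i).* Let $e$ be a flag. Since $\mathcal A$ is positive, Lemma 8 and (S3) provide $x$ and $z$ such that $\mathbf M(x,z)$ and $E(t_e,z,e,p_e)$ hold in red. We make three flips.

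1. Flip $Z_A$ on the green $e$-zigzag. This gives $s'$ with $A(s')$, $B(s',t_e)$ and $D(s',p_e)$ red.
2. Now $B(s',t_e)$, $D(s',p_e)$, $E(t_e,z,e,p_e)$ and $\mathbf M(x,z)$ form a red match of $Z_B$. Flipping it shows that $B(s',t_e)$ is also green.
3. Now $C(t_e)$, $B(s',t_e)$ and $E(t_e,o,e,p_e)$ form a green match of $Z_C$. Flipping it gives $t'$ with $C(t')$, $B(s',t')$ and $E(t',o,e,p_e)$ red.

So $s',t',p_e$ form a red $e$-zigzag. Doing this for both flags and using Lemma 6(a), we get a red match of $Q_{\mathcal A}$. Exchanging the colors throughout shows that a red match implies a green one. Hence $Q_{\mathcal A}$ is balanced whenever the views are. ∎

## V. A finite terrarium

Let $\mathcal A$ be negative. We construct a finite structure $\mathbb M$ in which the views are balanced and $Q_{\mathcal A}$ is not.

### A. Who lives there

Intersecting the syntactic congruences of the languages $\lambda^{-1}(c)$ gives a congruence of finite index on $\Sigma^*$, with $\lambda$ constant on its classes. Write $[v]$ for the class of $v$.

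A *node* is a pair $(m,\eta)$, where $m$ is the class of a nonempty word or the symbol $\mathsf{junk}$, and $\eta\in\{-1,+1\}$. A *head* is a node or the special element $o$. Heads have *heights*:
$$\mathrm{ht}(m,\eta)=\eta,\qquad \mathrm{ht}(o)=0.$$
The head $o$ *carries* every label. A node $([v],\eta)$ carries only $\lambda(v)$. A junk node carries exactly the labels in $\Gamma$.

The *left links* are the following triples, where $\alpha\in\Sigma$ and $\eta,\theta\in\{-1,+1\}$:

- **(L1)** $(x,o,a)$, whenever the head $x$ carries $a$;
- **(L2)** $(o,z,a)$, for every node $z$ and every label $a\neq\varepsilon$;
- **(L3)** $(o,([\alpha],\eta),\varepsilon)$;
- **(L4)** $(([v],\theta),([v\alpha],\eta),\lambda(v))$, for every nonempty word $v$.

The *right links* are defined in the same way, with $\alpha v$ instead of $v\alpha$ in (L4). In every link $(x,z,a)$, the head $x$ carries $a$.

### B. The atoms

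The elements of $\mathbb M$ are the heads, the labels, the flags, and three further elements $0,1,*$.

Most atoms are colored by a *weight*. An atom of weight 0 is green, an atom of weight 1 is red, and an atom of any other weight is absent. In the table, $x,z$ range over heads, $a$ over labels, and $k,s,t,p$ over $\{0,1\}$.

| Atom | Condition | Weight |
|---|---|---|
| $L_i(x,z,a,k)$ | $(x,z,a)$ is a left link | $\mathrm{ht}(x)+\mathrm{ht}(z)+k$ |
| $R_i(x,z,a,k)$ | $(x,z,a)$ is a right link | $\mathrm{ht}(x)+\mathrm{ht}(z)+k$ |
| $M(x,z,k)$ | $x=o$ or $z$ is not junk | $\mathrm{ht}(x)+\mathrm{ht}(z)+k$ |
| $K_i(z,k)$ | | $\mathrm{ht}(z)+k$ |
| $L'_i(a,k)$, $R'_i(a,k)$, $M'(k)$, $K'_i(k)$ | | $k$ |
| $A(s)$ | | $s$ |
| $C(t)$ | | $t$ |
| $B(s,t)$ | | $s+t$ |
| $D(s,p)$ | | $s+p$ |
| $E(t,z,\mathsf{yes},p)$ | $z=o$ or $z$ is junk | $t+\mathrm{ht}(z)+p$ |

Overriding the weights, the following atoms have **both** colors:

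- the thighs and calves listed in the table with $a=\varepsilon$;
- $B(0,0)$;
- $S(\varepsilon)$, $Y(\mathsf{yes})$, and $T_i(\tau)$ for every row $\tau$;
- $A(*)$, $C(*)$, $B(*,*)$, $D(*,*)$, and $E(*,z,\mathsf{no},*)$ for every head $z$.

There are no other atoms.

**Lemma 9.** *In $\mathbb M$, the query $Q_{\mathcal A}$ holds in green but not in red.*

*Proof.* For a green match, send $o$, the labels and the flags to themselves. Send all knees and $s_{\mathsf{yes}},t_{\mathsf{yes}},p_{\mathsf{yes}}$ to $0$, and send $s_{\mathsf{no}},t_{\mathsf{no}},p_{\mathsf{no}}$ to $*$.

In a red match, the $Y$-atom forces the variable $\mathsf{yes}$ to take the value $\mathsf{yes}$. The $E$-atom then gives $t_{\mathsf{yes}}\in\{0,1\}$. The $C$-atom gives $t_{\mathsf{yes}}=1$, and the $B$-atom gives $s_{\mathsf{yes}}=0$. But $A(0)$ is not red. ∎

### C. The views see no difference

**Lemma 10.** *A leg holds in green if and only if it holds in red. If it holds and does not have the label $\varepsilon$, then the heights of its heads sum to 0.*

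*Proof.* Thighs and calves with label $\varepsilon$ have both colors. In any other leg, the calf has weight $k$ and the thigh has weight $k$ plus the sum of the heights. They have the same color exactly when this sum is 0. In that case $k=0$ gives green and $k=1$ gives red. ∎

**Lemma 11.** *$U$, $Z_A$, $Z_B$ and $Z_C$ are balanced in $\mathbb M$.*

*Proof.* A match of $U$ has $a=\varepsilon$, so all its atoms have both colors.

If a match of $Z_A$, $Z_B$ or $Z_C$ uses $*$, then $s=t=p=*$. All its conjuncts then hold in both colors, by Lemma 10 in the case of $\mathbf M$. So assume $s,t,p\in\{0,1\}$.

For $Z_A$, the only answer in either color is $t=p=0$. It is witnessed by $s=0$ in green and by $s=1$ in red.

For $Z_C$, a green match has $t=0$ and a red match has $t=1$. In both cases the answers are exactly those with $s=0$, $e=\mathsf{yes}$, $\mathrm{ht}(z)+p=0$, and $z$ equal to $o$ or junk.

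In a match of $Z_B$, the $E$-atom says that $z$ is $o$ or junk. If $z$ were junk, the $M$-thigh would force $x=o$, contradicting Lemma 10. So $z=o$. The $D$-atom and the $E$-atom have equal weights, hence $s=t$. Since $B(1,1)$ is absent, $s=t=0$. Now $B(0,0)$ has both colors, and $\mathbf M(x,o)$ holds in both colors by Lemma 10. The remaining conjunct holds in green with $p=0$ and in red with $p=1$. ∎

**Lemma 12.** *Each $W_i$ is balanced in $\mathbb M$.*

*Proof.* Take a match of $W_i$ in one color. Put $\sigma=+1$ if it is green and $\sigma=-1$ if it is red. By Lemma 10, everything outside the star holds in both colors, and $\mathbf K_{i+1}(u)$ forces $u=o$.

It suffices to find a head $z'$ such that:

> **(♣)** $\mathrm{ht}(z')=\mathrm{ht}(z)+\sigma$; $(x,z',a)$ is a left link; $(y,z',b)$ is a right link; $z'$ carries $c$; and $z'$ is junk only if $x=o$.

Indeed, replace $z$ by $z'$ in the star. Each resulting atom either has both colors, or meets its condition in the table and has its weight shifted by $\sigma$. For the $E$-atom with $e=\mathsf{yes}$, we use here that $c\in F$. Since $\mathcal A$ is negative, only $o$ and the junk nodes carry such a label.

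Suppose first that $z$ is a node. Its $K_i$-thigh has weight $\mathrm{ht}(z)+k$ with $k\in\{0,1\}$. So $\mathrm{ht}(z)=-1$ if the match is green, and $\mathrm{ht}(z)=+1$ if it is red. Since $x$ carries $a$ and $y$ carries $b$, the head $z'=o$ satisfies (♣) by (L1).

Now suppose that $z=o$. As $(a,b,c,e)$ is a row, there are four cases.

- **$a=b=\varepsilon$.** Then $x=y=o$ and $c\in\Sigma$. Take $z'=([c],\sigma)$ and use (L3).

- **$a,b\in\Sigma$.** Then $x$ is $o$ or a node $([a],\cdot)$, and $y$ is $o$ or a node $([b],\cdot)$. Take $z'=([ab],\sigma)$. Each of the two links is given by (L2) or (L4).

- **$a,b\in\Gamma$ and $x=y=o$.** Take $z'=(\mathsf{junk},\sigma)$ and use (L2).

- **$a,b\in\Gamma$ and at least one of $x,y$ is a node.** This node carries a label from $\Gamma$, so its link from $w$ is not of type (L3). Hence $d\ne\varepsilon$, and Lemma 10 gives $\mathrm{ht}(x)=-\mathrm{ht}(w)=\mathrm{ht}(y)$. Thus $w,x,y$ are all nodes. The right link $(w,x,d)$ and the left link $(w,y,d)$ are therefore of type (L4). Because the classes are those of a congruence, there are a nonempty word $v$ and letters $\alpha,\beta$ with
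$$w=([v],\cdot),\qquad x=([\alpha v],\cdot),\qquad y=([v\beta],\cdot).$$
Then $a=\lambda(\alpha v)$ and $b=\lambda(v\beta)$, so $c=\lambda(\alpha v\beta)$. Take $z'=([\alpha v\beta],\sigma)$ and use (L4). ∎

By Lemmas 3, 11 and 12, the three views are balanced in $\mathbb M$. With Lemma 9 this proves Lemma 5(ii), and so **Theorem 1**.

### D. Two variations

The views can be made connected, at the price of arity 5. Give every relation an additional argument. Fill it with one new free variable throughout each view, and with one new bound variable throughout the query. A structure is then a family of structures over the old signature, and the views are evaluated in each member separately. So Lemma 5 still holds.

Theorem 1 also holds for the single fixed view $V_0\times V_1\times V_2$, in which each symbol occurs at most three times. The proof only used the views through Lemma 3.

## VI. Why two views are not enough

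Let $\mathcal V$ be a finite set of self-join-free views and let $Q$ be a CQ.

> **Outline.** We identify the sets of atoms of $Q$ that a view can recolor, and call them pieces. Finite determinacy forces some family of pieces to cover every atom an odd number of times. When each symbol occurs in at most two views, this odd number must be 1, and an exact cover yields a rewriting.

### A. Pieces

Call the free variables of $Q$ and the constants *rigid*. For an element $u$ of $A[Q]$, let $\mathrm{occ}(u)$ be the set of pairs $(\alpha,j)$ such that $u$ is the $j$-th argument of the atom $\alpha$ of $Q$. If $u$ is rigid, add one dummy member to this set.

Let $g$ be a match of $V\in\mathcal V$ in $A[Q]$, and let $z$ be a bound variable of $V$. Put
$$\mathrm{occ}_g(z)=\{(g(\beta),j): z\text{ is the $j$-th argument of the atom $\beta$ of }V\}.$$
This is a subset of $\mathrm{occ}(g(z))$. We call $g$ *tight at $z$* if the two sets are equal. In that case $g(z)$ is not rigid.

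The absence of self-joins has two consequences.

- **(T1)** Suppose $g$ is tight at $z$ and $(\alpha,j)\in\mathrm{occ}(g(z))$. Then $\alpha=g(\beta)$ for the unique atom $\beta$ of $V$ with the symbol of $\alpha$, and $z$ is the $j$-th argument of $\beta$.
- **(T2)** Whether $g$ is tight at $z$ depends only on $z$ and $g(z)$. Indeed, $|\mathrm{occ}_g(z)|$ is always the number of occurrences of $z$ in $V$.

Join two atoms of $V$ if they share a bound variable, and call the connected components *blocks*. An atom without bound variables is a block by itself.

**Definition 13.** A *$V$-piece* is a set $g(K)$ of atoms of $Q$, where $K$ is a block of $V$, and $g$ is a match of the whole of $V$ in $A[Q]$ that is tight at every bound variable of $K$.

**Lemma 14.** *Two $V$-pieces are equal or disjoint.*

*Proof.* An atom common to $g(K)$ and $g'(K')$ is the image of the same atom $\beta$ of $V$ under both matches. So $K=K'$, and $g,g'$ agree on $\beta$. If they agree on a bound variable of $K$, then by (T1) they agree on every atom containing it. As $K$ is connected, they agree on $K$. ∎

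**Lemma 15.** *If the atoms of $Q$ can be partitioned into pieces, then $Q$ is equivalent to a CQ over the views.*

*Proof.* Let the pieces be $g_l(K_l)$, where $K_l$ is a block of a view $V^l$ with free variables $\bar x_l$. Let
$$Q'=\bigwedge_l V^l(g_l(\bar x_l)),$$
with all variables quantified except the free variables of $Q$. Each $g_l$ is a match, so $Q$ implies $Q'$.

For the converse, expand each conjunct of $Q'$ by the definition of its view, with fresh copies of the bound variables. If $u=g_l(z)$ for a bound variable $z$ of $K_l$, let $f(u)$ be the $l$-th copy of $z$. Otherwise let $f(u)=u$.

In the first case, tightness says that every occurrence of $u$ lies in the $l$-th piece, at a position where $K_l$ has $z$. As the pieces are disjoint, $f$ is well defined, and it sends each atom $g_l(\beta)$ with $\beta\in K_l$ to the $l$-th copy of $\beta$. So $f$ is a homomorphism from $Q$ to the expansion, and it fixes the rigid elements. In particular, every free variable of $Q$ occurs in $Q'$, and $Q'$ implies $Q$. ∎

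### B. A parity obstruction

Every CQ has an equivalent *minimal* subquery, all of whose endomorphisms fixing the rigid elements are automorphisms [CM77]. The next lemma holds for any number of self-join-free views.

**Lemma 16.** *Suppose $Q$ is minimal and $\mathcal V$ finitely determines $Q$. Then there are sets $O_V$, for $V\in\mathcal V$, such that each $O_V$ is a union of $V$-pieces and each atom of $Q$ lies in an odd number of the sets $O_V$.*

*Proof.* We build a finite green-red structure $\mathbb P$. Its elements are the triples $(u,I,b)$, with $u\in A[Q]$, $I\subseteq\mathrm{occ}(u)$ and $b\in\mathbb Z_2^{\mathcal V}$, that satisfy the following for every $V$:

> **(♠)** If $I=\mathrm{occ}(u)$ and $b_V=1$, then some match $g$ of $V$ in $A[Q]$ is tight at a variable $z$ with $g(z)=u$.

Let $\pi$ be the projection to the first coordinate. Put $\hat u=(u,\mathrm{occ}(u),0)$, and interpret each constant $c$ as $\hat c$.

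Consider an atom $\alpha=P(u_1,\dots,u_n)$ of $Q$, and elements $e_j=(u_j,I_j,b^j)$ with $(\alpha,j)\in I_j$ for all $j$. A vector $\tau\in\mathbb Z_2^{\mathcal V}$ is a *twist* of $P(e_1,\dots,e_n)$ if, for every $V$:

1. if $P$ does not occur in $V$, then $\tau_V=0$;
2. if the $P$-atom of $V$ has a bound variable at position $j$, then $\tau_V=b^j_V$;
3. if the $P$-atom of $V$ has no bound variables, then $\tau_V=0$ or $\{\alpha\}$ is a $V$-piece.

The atom $P(e_1,\dots,e_n)$ is green if it has a twist with even sum, and red if it has a twist with odd sum. There are no other atoms.

*The views are balanced.* Let $h$ be a match of $V$ in one color, and let $g=\pi h$. Write $1_V$ for the unit vector at $V$. Leave the free variables unchanged, and for each bound variable $z$ with $h(z)=(u,I,b)$ put
$$h'(z)=(u,\ \mathrm{occ}_g(z),\ b+1_V).$$

This triple satisfies (♠). Indeed, suppose $\mathrm{occ}_g(z)=\mathrm{occ}(u)$. Then $g$ itself is a witness for $V$. Also $I=\mathrm{occ}(u)$, because $\mathrm{occ}_g(z)\subseteq I$, so the condition for the other views is inherited from $h(z)$.

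If $\beta$ is an atom of $V$ and $\tau$ is a twist of $h(\beta)$, then $\tau+1_V$ is a twist of $h'(\beta)$. When $\beta$ has no bound variables, this uses the fact that $\{g(\beta)\}$ is a $V$-piece. So $h'$ is a match of the opposite color.

*A red match exists.* The map $u\mapsto\hat u$ is a green match of $Q$. By finite determinacy there is a red match $h$ with $h(u)=\hat u$ for all rigid $u$.

By minimality, $\pi h$ is an automorphism. Composing $h$ with its inverse, we may assume that $\pi h$ is the identity. Every occurrence of $u$ must then belong to the second coordinate of $h(u)$, so $h(u)=(u,\mathrm{occ}(u),b^u)$ for some $b^u$.

For each atom $\alpha$ of $Q$, choose a twist $\tau^\alpha$ of $h(\alpha)$ with odd sum. Put
$$O_V=\{\alpha:\tau^\alpha_V=1\}.$$
Each atom lies in an odd number of these sets.

*Each $O_V$ is a union of pieces.* Let $\alpha\in O_V$. By condition 1, $V$ has an atom $\beta$ with the symbol of $\alpha$. If $\beta$ has no bound variables, then $\{\alpha\}$ is a $V$-piece by condition 3.

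Otherwise let $z$ be a bound variable of $\beta$, and let $u$ be the corresponding argument of $\alpha$. Condition 2 gives $b^u_V=1$. By (♠) and (T1), there is a match $g$ that is tight at $z$ and has $g(\beta)=\alpha$.

Call a bound variable $y$ of $V$ *good* if $g$ is tight at $y$ and $b^{g(y)}_V=1$. Thus $z$ is good. Let $\beta'$ be an atom of $V$ containing a good variable. By condition 2, $g(\beta')\in O_V$, and $b^{g(y)}_V=1$ for every bound variable $y$ of $\beta'$.

For each such $y$, condition (♠) gives a match $g'$ that is tight at some $y'$ with $g'(y')=g(y)$. Applying (T1) to the occurrence of $g(y)$ in $g(\beta')$ at the position of $y$ shows that $y'=y$. By (T2), $g$ is tight at $y$, so $y$ is good.

Goodness therefore spreads through the block $K$ of $\beta$. Hence $g(K)$ is a $V$-piece, and $\alpha\in g(K)\subseteq O_V$. ∎

### C. Proof of Theorem 2

The implications (3)⇒(1)⇒(2) are immediate. Assume (2), replace $Q$ by an equivalent minimal subquery, and apply Lemma 16. An atom can lie in $O_V$ only if its symbol occurs in $V$. So it lies in at most two of these sets, and hence in exactly one. By Lemma 14, the atoms of $Q$ are partitioned into pieces. Lemma 15 now gives (3).

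For membership in NP, guess a subquery of $Q$, a homomorphism from $Q$ to it fixing the rigid elements, and a partition of the subquery into pieces, with the witnessing matches. All of this can be checked in polynomial time. Such a certificate implies determinacy by Lemma 15, and we have just seen that it exists whenever determinacy holds.

For hardness, take a graph with at least one edge, and introduce a binary symbol $E_e$ for each edge $e$. Consider the following two views and query, in which all variables are free:
$$V=\bigwedge_e E_e(y_e,y'_e),\qquad V'=P(x)\wedge\bigwedge_{e=uv}E_e(y_u,y_v),$$
$$Q=P(x)\wedge\bigwedge_e\ \bigwedge_{\substack{j,k\in\{1,2,3\}\\ j\ne k}}E_e(x_j,x_k).$$
The query $Q$ is minimal, and each of its $E_e$-atoms forms a $V$-piece. The atom $P(x)$ forms a piece exactly when $V'$ has a match in $A[Q]$, that is, when the graph is 3-colorable. So the two views determine $Q$ if and only if the graph is 3-colorable. ∎
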